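# How much disorder can hide behind exact Wigner–Dyson statistics?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying a random matrix spectrum by a weakly random factor changes its local statistics slightly and adds a term $bL^2$ to its number variance. We ask how large $b$ can be if the local statistics are not allowed to change at all. For fixed $\beta>0$, consider all stationary spectra in which $k$ consecutive spacings have exactly the joint law that they have in the bulk of the $\beta$-ensemble. We prove that the supremum of $b$ over these spectra is asymptotic to $8/(\pi^2\beta k^2)$ as $k\to\infty$. We also determine the possible limit laws of the rescaled disorder: they are the laws dominated by a certain Gaussian in the convex order. For the thinned $\beta$-ensemble, with a fixed fraction $f\in(0,1)$ of the levels kept, the supremum is $(1-f)/k+O(k^{-2}\log k)$.

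## I. Introduction

Since the work of Wigner, Dyson and Mehta, sequences of levels have been compared with Random Matrix Theory (RMT) in two ways. Local statistics, such as the nearest-neighbor distribution (NND), involve a few consecutive levels. Long-range statistics, such as the number variance (NV), measure the rigidity of the whole sequence. In 1963 Dyson and Mehta [1] asked how accurately the mean spacing can be measured from $k$ consecutive levels. For the orthogonal ensemble they found that the best linear statistic has relative variance close to $8/(\pi^2k^2)$.

Three later extensions of RMT concern us. The $\beta$-ensemble [2] allows any positive Dyson index, the disordered ensemble [3] multiplies the spectrum by a random factor, and the thinned ensemble [4] removes levels at random. Xie, Deng and Pato [5] combined them to describe "soft spectra" taken from texts and polymers. Their main observation is that the local statistics can stay almost unchanged while the NV follows Taylor's law $aL+bL^2$.

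In that model the independence of the two kinds of statistics is approximate, because the random factor also broadens the NND. We ask whether it can be exact. If any $k$ consecutive spacings of a spectrum have exactly the RMT joint distribution, can the spectrum still be disordered, and by how much?

We show that it can, for every $k$ and $\beta$, and that for large $k$ the only obstruction is the one found by Dyson and Mehta. The mean spacing cannot fluctuate more than its best local linear estimate does. Conversely, every limit law compatible with this constraint is realized by spectra whose $k$-spacing law is exact. The converse is the substantial part.

We have not found this question in the literature. In one dimension a locally stationary marginal always has a stationary extension [6,7], but that does not tell whether it has extensions of different densities. Lagarias and Rodgers [8] constructed lattice processes that imitate the sine process on band-limited test functions, which is a different notion of agreement. Assiotis [9] proved that the Gibbs equations and a finite energy condition characterize the bulk $\beta$-process, and Refs. [10,11] study its long-range correlations and its tail. The logarithmic bound on its NV [12] and the central limit theorem for its linear statistics [13] are known, and our variance estimates are of that kind. Our construction needs comparisons of the entire joint law of $k$ spacings, which we prove here. It uses two familiar ideas: the convexity of the log-gas energy, as in [14], and changes of variables between log-gases, as in [15].

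Section II states the main theorem and derives it from three lemmas. Section III applies it to the disorder of Ref. [5] and treats short windows, Poisson spectra and thinned spectra. Section IV concludes. Appendix A computes the $L^2$ term of the NV, and Appendices B–D prove the lemmas.

## II. Disordered spectra with exact local statistics

### A. The $\beta$-ensemble

A *spectrum* is a stationary sequence $(s_j)_{j\in\mathbb Z}$ of positive spacings of mean one. Its levels are given by $x_0=0$ and $x_j-x_{j-1}=s_j$. It is the Palm version of a translation-invariant point process of unit density. The NV, $\Sigma^2(L)$, is the variance of the number of points of that process in an interval of length $L$.

Fix $\beta>0$. Constants $c,C$ may depend on $\beta$. Let $P$ be the law of the spacings of the $\mathrm{Sine}_\beta$ process of unit density, the common bulk limit of the Gaussian and circular $\beta$-ensembles [16]. Let $P_k$ be the law of $(s_1,\dots,s_k)$ under $P$.

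Call an even function $w$ on $[-\pi,\pi]$ *admissible* if $w(\omega)/|1-e^{i\omega}|$ extends to a positive continuous function equal to $1/(\pi\beta)$ at the origin. For a finitely supported real sequence $(c_j)$ put

$$\hat c(\omega)=\sum_jc_je^{ij\omega},\qquad [c]_w=\int_{-\pi}^{\pi}|\hat c|^2w\,\frac{d\omega}{2\pi}.$$

**Lemma 1.** *Under $P$, every finite family of spacings has a log-concave law, and $Es_1^{-p}<\infty$ for $0<p<1+\beta$. There is an admissible $w_+$ such that $\operatorname{Var}\sum c_js_j\le[c]_{w_+}$ for all finitely supported $c$.*

With $\nabla c_j=c_j-c_{j-1}$, the Cauchy–Schwarz inequality gives

$$\operatorname{Var}\sum c_js_j\le C\|c\|_2\|\nabla c\|_2 .\tag{1}$$

The lemma also gives $\operatorname{Var}x_d\le C\log 2d$. A log-concave variable has exponential tails on the scale of its standard deviation, so

$$P\big(|x_d-d|>t\sqrt{\log 2d}\big)\le Ce^{-ct}.\tag{2}$$

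We use two published results. The first is the Gibbs property [17, Theorem 1.1]. Given the levels with labels outside $(0,m)$, the remaining ordered levels have a density proportional to $e^{-H}$, where

$$\frac{\partial H}{\partial x_i}=-\beta\lim_{T\to\infty}\sum_{j\ne i,\ |j|\le T}\frac1{x_i-x_j}.\tag{3}$$

In [17] this is stated for the exterior of a fixed interval. To obtain our form, label the levels from the first positive one, condition also on that level and on those with labels at least $m$, and let the interval increase to $[0,\infty)$. Passing to the Palm law involves a translation and the weight $1/s_0$, both determined by the exterior. By (2), cutting off the sum by label or by position gives the same limit.

The second is Adenstedt's theorem on the best linear unbiased estimate of a mean [18]. For every admissible $w$ it gives

$$v_n(w):=\min\Big\{[c]_w:\ c\in\mathbb R^n,\ \sum c_j=1\Big\}\sim\frac{v}{n^2},\qquad v:=\frac{8}{\pi^2\beta}.\tag{4}$$

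For $w=|1-e^{i\omega}|$ the minimum is exactly $8/[\pi n(n+1)]$, and a positive continuous factor contributes asymptotically its value at the origin.

### B. Hidden disorder

The mean spacing of a realization of a spectrum is

$$\bar s=\lim_{n\to\infty}x_n/n=E[s_1\mid\mathcal I],$$

where $\mathcal I$ is the shift-invariant $\sigma$-field. We call the spectrum disordered when $\bar s$ is not constant. Appendix A shows that if $Ex_k^{-1}<\infty$ for some $k$, then

$$b:=\lim_{L\to\infty}\frac{\Sigma^2(L)}{L^2}=E\,\bar s^{-1}-1.\tag{5}$$

Let $\mathcal S_k$ be the set of laws of spectra for which $(s_1,\dots,s_k)$ has law $P_k$. Let $b_k$ be the supremum of $b$ over $\mathcal S_k$. A law $\nu$ is dominated by $\nu'$ in the *convex order* if it has a finite mean and $\int\varphi\,d\nu\le\int\varphi\,d\nu'$ for all convex $\varphi$.

**Theorem.** *Fix $\beta>0$ and let $v=8/(\pi^2\beta)$.*

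*(i) As $k\to\infty$, $k^2b_k\to v$.*

*(ii) A probability law $\nu$ on $\mathbb R$ is the weak limit of the laws of $k(\bar s-1)$ under some sequence $Q_k\in\mathcal S_k$ if and only if $\nu$ is dominated by $N(0,v)$ in the convex order.*

Since $\mathcal S_{k+1}\subset\mathcal S_k$, part (i) implies that $b_k>0$ for every $k$.

The construction rests on two properties of $P$. The first says that a stationary Gaussian strain can be split off from the spectrum, up to a small error in total variation. We call a group of spacings with the same value of $\lceil j/q\rceil$ a *cell*.

**Lemma 2.** *There is a centered stationary Gaussian sequence $(Z_a)$, with $\operatorname{Var}\sum c_aZ_a=[c]_{w_-}$ for an admissible $w_-$, that has the following property. For each fixed $M$ there are random vectors $\sigma=\sigma^{(q)}\in\mathbb R^{Mq}$, independent of $Z$, such that the total variation distance between $P_{Mq}$ and the law of*

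$$\big(\sigma_j+Z_{\lceil j/q\rceil}/q\big)_{1\le j\le Mq}$$

*tends to zero as $q\to\infty$.*

The second says that two independent windows can be joined by $k$ further spacings, at a cost that does not grow with $k$.

**Lemma 3.** *Let $P_k'$ be the joint law of $(s_1,\dots,s_k)$ and $(s_{2k+1},\dots,s_{3k})$ under $P$. For every $\varepsilon>0$ there is a $K$ such that, for all large $k$, there is a set $\mathcal O\subset\mathbb R^k$ with $P_k(\mathcal O)\ge1-\varepsilon$ and*

$$P_k\otimes P_k\le KP_k'\quad\text{on }\mathcal O\times\mathcal O .$$

### C. Construction of the disordered spectra

We prove the "if" part of (ii). We replace $Z$ by a sequence with the same local law and a random mean, close the resulting blocks into a cycle, and then correct the $k$-spacing law exactly. The law of a variable $X$ *on an event* $\mathcal G$ means the measure $\Pr(X\in\cdot\,,\mathcal G)$.

Fix $\varepsilon\in(0,1)$. We choose integers $n,\ell$, then a constant $K$, then a large integer $M$. Finally $k\to\infty$, and $o(1)$ refers to this last limit.

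#### 1. The random mean

By Strassen's theorem [19], the convex order provides variables $\Lambda\sim\nu$ and $\Gamma\sim N(0,v)$ with $E[\Gamma\mid\Lambda]=\Lambda$. Let $\Gamma_1,\dots,\Gamma_\ell$ be conditionally independent copies of $\Gamma$ given $\Lambda$. Their average differs from $\Lambda$ by at most $\sqrt{v/\ell}$ in $L^2$.

Write $v_n=v_n(w_-)$ and $\lambda_i=\sqrt{v_n/v}\,\Gamma_i$, and let $\bar\lambda$ be the average of the $\lambda_i$. By (4) we can fix $n\ge2$ and $\ell$ so that

$$\|(n-1)\bar\lambda-\Lambda\|_2\le\varepsilon.\tag{6}$$

Subtract $v_n$ from every entry of the covariance matrix of $(Z_1,\dots,Z_n)$. By the definition of $v_n$, the resulting Toeplitz matrix is positive semidefinite. By the Carathéodory–Toeplitz extension theorem, it is the covariance of $n$ consecutive terms of a centered stationary Gaussian sequence $Y$.

If $\lambda\sim N(0,v_n)$ is independent of $Y$, then any $n$ consecutive terms of $\lambda+Y$ have the same law as those of $Z$. The ergodic mean $\lambda+\bar Y$ is a conditional expectation of the optimal weighted average in (4), so its variance is at most $v_n$. Hence $\bar Y=0$.

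#### 2. Blocks

Put $q=\lceil k/(n-1)\rceil$. A *window*, meaning $k$ consecutive spacings, then meets at most $n$ cells. Take $\ell$ copies $\sigma^i$ and $Y^i$, all independent of each other and of the $\lambda_i$. Define block $i$ by

$$\tilde s^{\,i}_j=\sigma^i_j+\frac{\lambda_i+Y^i_{\lceil j/q\rceil}}{q},\qquad1\le j\le Mq.$$

By Lemma 2, each stretch of $n$ consecutive cells has a law within $o(1)$ of $P_{nq}$. It therefore has a set of values, of probability $1-o(1)$, on which its law is at most $(1+\varepsilon)P_{nq}$.

Call the block *good* if all its $M-n+1$ stretches lie in these sets. This has probability $1-o(1)$. On the event that the block is good, each window in it has law at most $(1+\varepsilon)P_k$.

#### 3. Bridges

Take $K$ and $\mathcal O$ from Lemma 3, applied with $\varepsilon/\ell$. Let $X$ be the last window of block $i$ and $X'$ the first window of block $i+1$, with indices modulo $\ell$. Between them insert three windows $V,U,V'$, as follows.

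Draw $U$ from $P_k$, independently of everything else. Draw $V$ from the conditional law, under $P_{3k}$, of the middle third given that the outer thirds are $(X,U)$. Draw $V'$ in the same way given $(U,X')$. Blocks and bridges now form a cycle of $\ell(Mq+3k)$ spacings.

Let $\mathcal G$ be the event that all blocks are good and that $X,U,X'\in\mathcal O$ at every bridge. Then $\Pr(\mathcal G)\ge1-3\varepsilon-o(1)$. By Lemma 3, each of the triples $(X,V,U)$ and $(U,V',X')$ has law at most $2KP_{3k}$ on $\mathcal G$.

#### 4. Exact local statistics

Repeat the cycle periodically and choose the origin uniformly in one period. Let $\tilde Q$ be the law of this sequence on $\mathcal G$. It is a stationary measure of mass $\Pr(\mathcal G)$.

A window that is not inside a block lies inside one of the triples. Such windows form a fraction at most $4k/(Mq)\le4n/M$ of all windows. For large $M$, the $k$-spacing marginal of $\tilde Q$ therefore satisfies

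$$\tilde Q^{(k)}\le(1+\varepsilon+8Kn/M)P_k\le(1+2\varepsilon)P_k .$$

The remainder $P_k-\tilde Q^{(k)}/(1+2\varepsilon)$ is a nonnegative measure whose marginals on the first and on the last $k-1$ coordinates agree. It is therefore the $k$-marginal of a stationary Markov measure $Q'$ of order $k-1$. Hence

$$Q=\frac{\tilde Q}{1+2\varepsilon}+Q'\in\mathcal S_k,$$

and $Q'$ has mass at most $5\varepsilon+o(1)$.

#### 5. The mean spacing

Let $S$ be the sum of $\tilde s_j-1$ over the cycle. For the periodic sequence,

$$k(\bar s-1)=\frac{kM}{Mq+3k}\cdot\frac{S}{\ell M}.\tag{7}$$

We split $S$ by a partition of unity. Each block receives the weight $\chi_j=\min\{1,j/k,(Mq+1-j)/k\}$. The weight left over at a bridge is divided between its two triples by a linear ramp across $U$.

The weight of a triple is bounded by one and has increments at most $1/k$. By (1), its contribution to $S$ has second moment at most $CK$ on $\mathcal G$.

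For a block, introduce an independent copy of $Z$ and let $\bar\chi_a$ be the average of $\chi$ over cell $a$. The contribution of the block is

$$\sum_j\chi_j\Big(\sigma^i_j+\frac{Z_{\lceil j/q\rceil}}q-1\Big)+\sum_{a=1}^M\bar\chi_a(\lambda_i+Y^i_a-Z_a).$$

By Lemma 2 and (1), the first sum is within $o(1)$ in total variation of a centered variable of variance at most $C\sqrt M$. In the second sum $\bar\chi_a=1$ for all but $2n$ cells, and $Y$ and $Z$ have ergodic mean zero. That sum divided by $M$ therefore tends to $\lambda_i$ in $L^2$ as $M\to\infty$, uniformly in $k$.

Letting $k\to\infty$ and then $M\to\infty$, we find that $S/(\ell M)-\bar\lambda\to0$ in probability on $\mathcal G$, while the first factor in (7) tends to $n-1$. By (6), for a suitable $M$ and all large $k$, the law of $k(\bar s-1)$ under $Q$ is within Prokhorov distance $C\sqrt\varepsilon$ of $\nu$. Letting $\varepsilon$ tend to zero slowly with $k$ gives the required sequence $Q_k$.

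### D. Optimality

Let $W_k=\sum_{j=1}^kc_js_j$, where $c$ attains $v_k(w_+)$. Its law is the same under every $Q\in\mathcal S_k$, and

$$\bar s=E_Q[W_k\mid\mathcal I],\qquad k^2\operatorname{Var}W_k\le v+o(1).\tag{8}$$

Since $W_k$ is log-concave, $\|\bar s-1\|_r\le C_r/k$ for every finite $r\ge1$. Also $E\bar s^{-p}\le Es_1^{-p}<\infty$ for some $p>1$. By (5) and Hölder's inequality, uniformly on $\mathcal S_k$,

$$b=E(\bar s-1)^2-E\frac{(\bar s-1)^3}{\bar s}=\operatorname{Var}\bar s+O(k^{-3}).$$

With (8) this gives $\limsup k^2b_k\le v$. For the sequence constructed above with $\nu=N(0,v)$, Fatou's lemma gives $\liminf k^2\operatorname{Var}\bar s\ge v$. This proves (i).

Along that same sequence,

$$k^2E(W_k-\bar s)^2=k^2(\operatorname{Var}W_k-\operatorname{Var}\bar s)\to0 .$$

Hence $k(W_k-1)$ converges in law to $N(0,v)$, a statement that involves only $P_k$.

Now take any $Q_k\in\mathcal S_k$ under which $k(\bar s-1)$ converges in law to $\nu$. For convex Lipschitz $\varphi$, (8) and Jensen's inequality give

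$$E\varphi\big(k(\bar s-1)\big)\le E\varphi\big(k(W_k-1)\big).$$

The second moments are bounded, so we may pass to the limit. Monotone approximation extends the inequality to all convex $\varphi$. This completes the proof of (ii). $\square$

## III. Applications

### A. Gamma disorder

In Ref. [5] the levels are multiplied by $\sqrt{\bar\xi/\xi}$, where $\xi$ has a gamma law with mean and variance $\bar\xi$. For weak disorder this gives $b\simeq1/(4\bar\xi)$. Let $k,\bar\xi\to\infty$ with $k^2/\bar\xi\to\tau$.

The set $\mathcal S_k$ is convex and contains $P$, for which $b=0$. Since $b$ is affine in the law, every value in $[0,b_k)$ is attained. So $\mathcal S_k$ eventually contains a spectrum with $b=1/(4\bar\xi)$ if

$$\tau<\frac{32}{\pi^2\beta},$$

and eventually contains none if $\tau>32/(\pi^2\beta)$.

The rescaled factor $k(\sqrt{\bar\xi/\xi}-1)$ tends in law to $N(0,\tau/4)$. By part (ii), this limit law is compatible with exact local statistics precisely when $\tau\le32/(\pi^2\beta)$.

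### B. Short windows and Poisson spectra

The quantity $b_k$ can be defined for any reference spectrum with $Ex_k^{-1}<\infty$. Since $\bar s=E[x_k/k\mid\mathcal I]$, Jensen's inequality gives

$$b_k\le E(k/x_k)-1.\tag{9}$$

Equality holds if the law of $(s_1,\dots,s_k)$ is invariant under cyclic permutations, because we may then repeat these $k$ spacings periodically.

Thus an NND alone allows exactly $b\le Es^{-1}-1$, which is $\pi/2-1$ for the $\beta=1$ Wigner surmise. For the $\beta$-ensemble, reflection symmetry also gives $b_2=E(2/x_2)-1$. For the Poisson spectrum, $b_k=1/(k-1)$ for every $k\ge2$.

### C. Thinned ensemble

Keep each level of the $\beta$-ensemble with probability $f\in(0,1)$. The rescaled spacings are $f(x_{n_j}-x_{n_{j-1}})$, where $n_0=0$ and the skips $n_j-n_{j-1}$ are independent geometric variables of mean $1/f$, independent of the levels. Let $b_k(f)$ be the supremum of $b$ over spectra with the same $k$-spacing law.

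**Proposition.** *For fixed $\beta>0$ and $f\in(0,1)$, as $k\to\infty$,*

$$b_k(f)=\frac{1-f}{k}+O\Big(\frac{\log k}{k^2}\Big).$$

*Proof.* Put $A=fn_k/k$. Repeating the first $k$ skips periodically leaves the $k$-spacing law unchanged and gives $\bar s=A$. Hence $b_k(f)\ge EA^{-1}-1$.

For the other direction, Jensen's inequality gives $E(d/x_d)^p\le Es_1^{-p}$. With (2) and Hölder's inequality,

$$E\frac d{x_d}-1=E\Big[\Big(\frac{x_d}d-1\Big)^2\frac d{x_d}\Big]\le\frac{C\log2d}{d^2}.$$

Apply (9) to the thinned spectrum and condition on $n_k$, which is at least $k$. This gives $b_k(f)\le EA^{-1}-1+O(k^{-2}\log k)$.

Finally, $A\ge f$ has mean one, variance $(1-f)/k$, and third and fourth central moments $O(k^{-2})$. Therefore $EA^{-1}-1=(1-f)/k+O(k^{-2})$. $\square$

## IV. Conclusion

The coexistence of RMT local statistics with a parabolic NV, seen approximately in Ref. [5], can be made exact on any finite number of spacings. For large $k$ the price is $b\le(8+o(1))/(\pi^2\beta k^2)$, and this bound is sharp. To leading order, the full joint law of $k$ spacings restricts the disorder no more than the law of one weighted average of them does. Thinning weakens the restriction from order $k^{-2}$ to order $k^{-1}$.

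We have determined only the $L^2$ term of the NV, and for complete spectra with $k\ge3$ only asymptotically in $k$. The spectra constructed are non-ergodic, as every spectrum with $b>0$ must be. It would be interesting to know whether a natural matrix ensemble attains the bound.

## Appendix A: Number variance

Campbell's formula gives $\Sigma^2(L)=L-L^2+2\sum_{n\ge1}E(L-x_n)_+$, that is,

$$\frac{\Sigma^2(L)}{L^2}=\frac1L-1+2\int_0^\infty E\Big(1-\frac{x_{\lceil tL\rceil}}L\Big)_+dt .$$

The integrand tends to $E(1-t\bar s)_+$, whose integral is $E\bar s^{-1}/2$. For $t\le1$ the integrand is at most one. For $t\ge1$ and $L\ge k$, group the spacings in sets of $k$ and use Jensen's inequality to bound it by $E(1-tx_k/2k)_+$. This bound is integrable when $Ex_k^{-1}<\infty$. Dominated convergence proves (5).

## Appendix B: Variance estimates

We prove Lemma 1. Take $N$ odd. Seen from a uniformly chosen level, the circular ensemble has a density proportional to

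$$e^{-H_N}=\prod_{0\le i<j<N}\sin^\beta\frac{\pi(x_j-x_i)}N,\qquad0=x_0<\dots<x_{N-1}<N .$$

Put $x_{j+N}=x_j+N$. The spacings are stationary with mean one. They converge in law to $P$, since convergence of stationary point processes together with their intensities implies convergence of their Palm versions [20].

The function $H_N$ is convex. Log-concavity passes to marginals, by Prékopa's theorem, and to weak limits.

Since $\sin(\pi s/N)/s$ is log-concave, the density of $s_1$ is $s^\beta$ times a log-concave function. It therefore exceeds the gamma density of shape $\beta+1$ and mean one only on an interval. As the means agree, $s_1$ is dominated by that gamma law in the convex order. This bounds $Es_1^{-p}$ for $p<1+\beta$, uniformly in $N$. It also gives $Es_1^2\le2$, and hence $Ex_d^2\le2d^2$.

For $N$-periodic $h$,

$$\nabla^2H_N[h,h]\ge\beta\sum_{i\bmod N}\ \sum_{1\le d<N/2}\frac{(h_{i+d}-h_i)^2}{(x_{i+d}-x_i)^2}.$$

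The Brascamp–Lieb inequality [21] states that $\operatorname{Var}F\le E\langle\nabla F,(\nabla^2H_N)^{-1}\nabla F\rangle$. Suppose that $Ex_d^2\le m_d$, and represent $F=\sum c_js_j$, up to a constant, as $\sum\theta_{i,d}(x_{i+d}-x_i)$. The Cauchy–Schwarz inequality gives $\operatorname{Var}F\le\beta^{-1}\sum\theta_{i,d}^2m_d$. Minimizing over $\theta$ by the discrete Fourier transform, we obtain

$$\operatorname{Var}F\le\frac1N\sum_{\omega\ne0}|\hat c(\omega)|^2\,\frac{|1-e^{i\omega}|^2}{\beta\sum_{d<N/2}|1-e^{id\omega}|^2/m_d},\tag{B1}$$

where $\omega$ runs over the multiples of $2\pi/N$ in $(-\pi,\pi)$.

If $m_d\le Cd^2$, the terms with $d\le\pi/|\omega|$ show that the last fraction is at most $C|\omega|$. Taking $m_d=2d^2$ gives $\operatorname{Var}x_d\le C\log2d$. We may therefore use (B1) again with $m_d=d^2+C\log2d$. As $N\to\infty$, dominated convergence gives the variance bound with

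$$w_+(\omega)=\frac{|1-e^{i\omega}|^2}{\beta\sum_{d\ge1}|1-e^{id\omega}|^2/m_d}.$$

Now $\sum_d|1-e^{id\omega}|^2/d^2=\pi|\omega|-\omega^2/2$, and replacing $d^2$ by $m_d$ changes this sum by $O(\omega^2)$. So $w_+$ is admissible. $\square$

## Appendix C: The Gaussian component

We prove Lemma 2. Fix $J>M$, measure positions from the level with label $-Jq$, and condition on the levels with labels outside $(-Jq,Jq)$.

For $z=(z_a)_{|a|<J}$, extended by zero, let $\psi_z$ be the piecewise linear function with $\psi_z(a)=z_a$. Let $T_z$ be the translation $x_j\mapsto x_j+\psi_z(j/q)$. It adds $(z_a-z_{a-1})/q$ to every spacing in cell $a$.

Condition also on the orbit of the configuration under these translations. By (3), the density along the orbit is proportional to $e^{-H(T_zx)}$. The exponent $H(T_zx)$ is convex in $z$, with Hessian

$$\zeta\mapsto\beta\sum_{i<j}\frac{[\psi_\zeta(j/q)-\psi_\zeta(i/q)]^2}{[(T_zx)_j-(T_zx)_i]^2}.\tag{C1}$$

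*Convergence of the Hessian.* For each $d=j-i$, at most $4Jq$ pairs contribute. Their numerators are at most $C|\zeta|^2\min(1,d^2/q^2)$. Fix $1<p<\min(2,1+\beta)$ and $0<\gamma<2-2/p$. By Lemma 1,

$$\sum_{|j|\le2Jq}s_j^{-2}\le\Big(\sum_{|j|\le2Jq}s_j^{-p}\Big)^{2/p}=O_P(q^{2/p}).$$

The smallest of these spacings is thus much larger than $1/q$. For bounded $z$, the map $T_z$ therefore changes all distances by a factor $1+o_P(1)$, uniformly.

The ratio $d^2/(x_{i+d}-x_i)^2$ is at most the average of $s_j^{-2}$ over the spacings involved. So the pairs with $d\le q^\gamma$ contribute $O_P(q^{\gamma-2+2/p})|\zeta|^2$, which tends to zero. By (2) and a union bound, with probability tending to one all contributing pairs with $d>q^\gamma$ satisfy $|x_{i+d}-x_i-d|\le\sqrt d$.

Thus (C1) converges in probability, uniformly for bounded $z$, to

$$\mathcal M(\zeta)=\beta\iint_{t<t'}\frac{[\psi_\zeta(t')-\psi_\zeta(t)]^2}{(t'-t)^2}\,dt\,dt'=[\zeta]_\mu,$$

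where Plancherel's formula gives

$$\mu(\omega)=\pi\beta\,|1-e^{i\omega}|^4\sum_{l\in\mathbb Z}|\omega+2\pi l|^{-3}.$$

*The law along an orbit.* Let $x^*$ minimize $H$ on the orbit, and write $x=T_zx^*$. By convexity $H(x)-H(x^*)\le z\cdot\nabla_zH$. Integration by parts shows that the right side has mean $2J-1$.

If $|z|>R$ and the Hessian is at least $\mathcal M/2$ within distance $R$ of $x$, then $H(x)-H(x^*)\ge c_JR^2$. Hence $z$ is tight as $q\to\infty$.

It follows that $H(T_\zeta x^*)-H(x^*)\to\mathcal M(\zeta)/2$ in probability, locally uniformly in $\zeta$. Convexity controls the tails, so the conditional law of $z$ converges in total variation, in probability, to $N(0,\mathcal M^{-1})$. Up to an error $o(1)$, we may therefore take $z$ to have this law and to be independent of $x^*$. Let $\sigma$ be the spacings of $x^*$.

*The limit $J\to\infty$.* For this Gaussian vector,

$$\operatorname{Var}\sum_{a=1}^Mc_a(z_a-z_{a-1})=\sup_\zeta\Big[2\sum_{a=1}^Mc_a(\zeta_a-\zeta_{a-1})-[\zeta]_\mu\Big],$$

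where $\zeta$ is supported in $(-J,J)$. Trigonometric polynomials are dense in $L^2(\mu\,d\omega)$, so as $J\to\infty$ the supremum increases to $[c]_{w_-}$ with $w_-=|1-e^{i\omega}|^2/\mu$. This function is admissible.

The limiting covariance matrix is nondegenerate, so the $M$ increments converge to $(Z_1,\dots,Z_M)$ in total variation. Letting $J$ grow slowly with $q$ proves the lemma. $\square$

## Appendix D: Joining two windows

We prove Lemma 3. Put $m=3k$ and let $y=(x_j)_{j\notin(0,m)}$ be the exterior. We shall unfold the interior levels by a map that depends on $y$. On a set of high probability, their conditional density will then be independent of $y$ up to bounded factors.

Write $u_j=x_j-j$, and let $u(t)=u_j$ when $j$ is the integer nearest to $t$. Put $D(t)=1+\min(|t|,|t-m|)$. Define $h=u$ outside $(0,m)$, and inside let

$$h(t)=\int_{\mathbb R\setminus[0,m]}\kappa(t,t')u(t')\,dt',\qquad\kappa(t,t')=\frac1{\pi|t-t'|}\sqrt{\frac{t(m-t)}{t'(t'-m)}}.$$

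This is Riesz's Poisson kernel for the half-Laplacian [22]. It has total mass one, and

$$\mathcal Lh(t):=\mathrm{p.v.}\!\int\frac{h(t')-h(t)}{(t'-t)^2}\,dt'=0,\qquad0<t<m.$$

### 1. Typical configurations

Put $I(\tau)=\int_0^\tau(u-h)$. For $R$ large enough, independently of $m$, the following hold with probability at least $1-\varepsilon$.

- (a) $|u_j-u_e|\le R|j-e|^{1/4}$ and $|x_j-x_e|\ge|j-e|/R$ for all $j$ and $e\in\{0,m\}$.
- (b) $|h^{(\alpha)}|\le Rm^{-\alpha}$ on $[m/5,4m/5]$ for $\alpha=1,2,3$.
- (c) $|I(m)|\le Rm$ and $\sum_{j=1}^m|I(j)|\le Rm^2$.

Property (a) follows from (2) and the positivity of the spacings. For the others we use the following estimate. If $\int a=0$ and $|a(t)|\le C|t(t-1)|^{-1/2}(1+|t|)^{-1}$, then

$$E\Big(\int a(t)u(mt)\,dt\Big)^2\le C.\tag{D1}$$

Indeed, the integral equals $\sum c_ju_j$, where $c_j$ is the integral of $a$ over $|t-j/m|<1/(2m)$, so that $\sum c_j=0$. By Lemma 1 and $L^2$ approximation, its second moment is at most $C\int|\hat c|^2|\omega|^{-1}d\omega$.

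For $|\omega|\le1/m$ we use $|\hat c|\le\sum|c_j||e^{ij\omega}-1|\le C|m\omega|^{1/2}$. For $|\omega|>1/m$ we use Hölder's inequality and the Hausdorff–Young bound $\|\hat c\|_3\le C\|c\|_{3/2}\le Cm^{-1/3}\|a\|_{3/2}$. Each range contributes $O(1)$, which proves (D1).

The estimate applies to $I(\tau)/m$, and to $m^\alpha h^{(\alpha)}(t)$ for $t\in[m/5,4m/5]$ and $1\le\alpha\le4$. Markov's inequality gives (c). It also gives (b), once each supremum is bounded by the value at $m/2$ plus the integral of the modulus of the next derivative.

Call $y$ *regular* if (b) holds and (a) holds for the exterior labels. From now on $y$ is regular, $m$ is large, and constants may depend on $R$.

### 2. Unfolding

For $t\le m/2$, the formula for $\kappa$ gives $\int\kappa(t,t')|t'|^{1/4}dt'\le Ct^{1/4}$ and $|\partial_t^\alpha\kappa|\le Ct^{-\alpha}\kappa$. Hence $|\partial^\alpha(h-u_0)|\le Ct^{1/4-\alpha}$ for $0\le\alpha\le3$. The same holds at the other end.

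We flatten $h$ with smooth cutoffs, writing $\psi=h+\phi_0+\phi$.

- The term $\phi_0$ is supported in $[0,m]$ within distance $2D_0$ of the ends. It makes $\psi=u_e$ at points of $[0,m]$ within distance $D_0$ of the end $e$.
- The term $\phi$ is supported in $[m/5,4m/5]$ and makes $\psi=h(m/2)$ on $[m/4,3m/4]$. By (b), $|\phi^{(\alpha)}|\le Cm^{-\alpha}$ for $0\le\alpha\le3$.

The function $\psi$ is smooth on $(-\frac12,m+\frac12)$, and with $C$ independent of $D_0\ge1$,

$$|\psi^{(\alpha)}(t)|\le CD(t)^{1/4-\alpha}\ \text{ there, for }\alpha=1,2,3,\qquad|\psi(t)-u_e|\le C|t-e|^{1/4}\ \text{ on }\mathbb R.\tag{D2}$$

Fix $D_0$ so large that $|\psi'|\le\frac12$ on $[0,m]$. Then $\Phi(t)=t+\psi(t)$ maps $[0,m]$ diffeomorphically onto $[x_0,x_m]$. It is a translation on $[m/4,3m/4]$, and $\Phi(j)=x_j$ for exterior labels $j$.

Put $t_i=\Phi^{-1}(x_i)$ for $0<i<m$ and $t_j=j$ otherwise. Let $\eta_i=t_i-i$ and $S_j=\sum_{i=1}^j\eta_i$.

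Under (a), $|\eta_i|\le2|u_i-\psi(i)|\le CD(i)^{1/4}$. Since $\eta_i=u_i-\psi(t_i)$, it follows that $\eta_i=u_i-\psi(i)+O(D(i)^{-1/2})$, and so $S_j=I(j)+O(m)$. Under (a)–(c), the ordered vector $(t_i)$ therefore lies in the set $\mathcal T$ defined by

$$|\eta_i|\le R'D(i)^{1/4},\qquad|S_m|\le R'm,\qquad\sum_{j=1}^m|S_j|\le R'm^2,$$

for a constant $R'$. This set is convex, contains $\eta=0$, and does not depend on $y$. On it, $D(t_i)\asymp D(i)$ and $D(i)+|t_i-t_j|\asymp D(i)+|i-j|$.

### 3. The unfolded density

Let $\rho_y$ be the conditional density of $(t_i)$. Let $\rho_0$ be the density given by (3) for the exterior $x_j=j$. We claim that $F=\log(\rho_y/\rho_0)$ has bounded oscillation on $\mathcal T$.

Define

$$\Delta(t,t')=\frac{\psi(t')-\psi(t)}{t'-t},\qquad g(t,t')=\frac{\Delta(t,t')-\psi'(t)}{t'-t}.$$

By (3) and the change of variables,

$$\frac{\partial F}{\partial t_i}=\frac{\psi''(t_i)}{\Phi'(t_i)}+\beta\sum_{j\ne i}\frac{g(t_i,t_j)}{1+\Delta(t_i,t_j)}.\tag{D3}$$

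Infinite sums and integrals are taken symmetrically. Fix $t=t_i$ and write $D=D(t)$, $D'=D(t')$ and $r=|t'-t|$. Using Taylor's formula for $r\le D/4$ and (D2) directly for $r>D/4$, we find

$$|\Delta|\le\frac C{(D+r)^{3/4}},\qquad|g|\le\frac{CD^{-3/4}}{D+r},\qquad|\partial_{t'}g|\le\frac{C(D^{-3/4}+D'^{-3/4})}{(D+r)^2}.$$

The last bound is for $t'\in[0,m]$. On each exterior unit interval where $\psi$ is constant, it holds without the term $D'^{-3/4}$.

We now simplify (D3) in three steps.

*Denominators.* By (a) and $\Phi'\ge\frac12$, we have $1+\Delta(t_i,t_j)\ge c$. Dropping the denominators therefore costs at most

$$C\sum_jD^{-3/4}(D+|i-j|)^{-7/4}\le CD^{-3/2}.$$

The first term of (D3) and the omitted diagonal term $g(t,t)=\psi''(t)/2$ are $O(D^{-7/4})$.

*Interior sum.* The counting function of $t_1,\dots,t_m$ differs from $t'$ by $O(D'^{1/4})$, and agrees with it at both ends. Integrate by parts and use $D+r\ge\max(D,D')$. Replacing $\sum_{j=1}^mg(t,t_j)$ by $\int_0^mg\,dt'$ then costs at most

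$$C\int_1^\infty\frac{D^{-3/4}D'^{1/4}+D'^{-1/2}}{\max(D,D')^2}\,dD'\le CD^{-3/2}.$$

*Exterior sum.* Comparing each remaining term with the integral over its unit interval costs $O(D^{-7/4})$ in total. The term $j=0$ and the two leftover half-intervals are of the same order.

Since $\int g(t,t')\,dt'=\mathcal L\psi(t)$, we obtain $\partial F/\partial t_i=\beta\mathcal L\psi(t_i)+O(D^{-3/2})$.

Next, $\mathcal L(h+\phi_0)=O(D^{-2})$. For $D>5D_0$ this holds because $\mathcal Lh=0$ and $\phi_0$ is bounded and supported near the ends. For smaller $D$ it follows from (D2), which $h+\phi_0$ also satisfies. Finally, $|\mathcal L\phi|\le C/m$ and $|(\mathcal L\phi)'|\le C/m^2$. Hence, throughout $\mathcal T$,

$$\frac{\partial F}{\partial t_i}=\beta\,\mathcal L\phi(i)+O\big(D(i)^{-3/2}\big).$$

Integrating along the segment from $\eta=0$ gives

$$F(\eta)-F(0)=\beta\sum_i\mathcal L\phi(i)\,\eta_i+O\Big(\sum_iD(i)^{-5/4}\Big).$$

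The error is bounded. Summation by parts and the bounds on $S_j$ show that the first sum is bounded too. This proves the claim.

### 4. Comparison of the windows

Let $\mathcal Y$ be the set of regular $y$ with $\rho_y(\mathcal T)\ge\frac12$. The event $\mathcal E=\{y\in\mathcal Y,\ (t_i)\in\mathcal T\}$ has probability at least $1-3\varepsilon$. By the claim, there is a constant $K_0$ such that $\rho_{y'}\le K_0\rho_y$ on $\mathcal T$ for all $y,y'\in\mathcal Y$.

On $\mathcal T$ the points $t_k,\dots,t_{2k}$ lie in $[m/4,3m/4]$, where $\Phi$ is a translation. So the window $B=(s_{k+1},\dots,s_{2k})$ is the same function of $(t_i)$ for every $y$. If $\mu_B$ is the law of $B$ on $\mathcal E$, it follows that $\mu_B\le K_0P(B\in\cdot\mid y)$ for every $y\in\mathcal Y$.

The window $A=(s_{-k+1},\dots,s_0)$ is a function of $y$. If $\mu_A$ is its law on $\{y\in\mathcal Y\}$, then

$$\mu_A\otimes\mu_B\le K_0P_k'.$$

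Both $\mu_A$ and $\mu_B$ are at most $P_k$ and have mass at least $1-3\varepsilon$. Let $\mathcal O$ be the set where both have density at least $\frac12$ with respect to $P_k$. Then $P_k(\mathcal O)\ge1-12\varepsilon$, and $P_k\otimes P_k\le4K_0P_k'$ on $\mathcal O\times\mathcal O$. Replacing $\varepsilon$ by $\varepsilon/12$ proves Lemma 3. $\square$
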